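\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\Crefname{assumption}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eup}{\overline{\varepsilon}}
\newcommand{\elo}{\underline{\varepsilon}}

\title{How Much Compatibility Is Enough? Sharp Learning-Time Separations for Teacher Selection in On-Policy Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
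\maketitle

\begin{abstract}
Representation-based routing for on-policy distillation (OPD) assigns each token to the teacher whose features are closest to the student's. Its existing learning-time guarantee, due to Wei et al.\ (2026), concerns one prefix and a small initial decrease of the reverse KL loss. Under the same assumptions, we enlarge the range of that guarantee to the optimal one, up to a universal constant. We then follow training down to the loss floor, for autoregressive rollouts with a shared head, in a number of steps independent of the horizon. This lets us determine how much better aligned a teacher must be for a separation to be guaranteed. For highly aligned teachers, there is an exact, closed-form threshold on the ratio of the feature discrepancies. Above it, the closer teacher reaches loss levels that the other never reaches. Below it, the opposite can happen. We also show that alignment can order the entire learning curves when the heads are small, whereas with large heads a perfectly aligned teacher can be exponentially slower than a misaligned one.
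\end{abstract}

\section{Introduction}

On-policy distillation trains a language model on its own rollouts, with a teacher scoring every generated token \citep{agarwal2024,gu2024}. When several teachers are available, the choice among them can be made separately at each token \citep{xu2026,wei2026}. A router then needs a score that predicts which teacher the student will be able to imitate.

\citet{wei2026} propose the distance between student and teacher features as such a score, and analyze it for log-linear policies. Their main theorem shows that the closer teacher gives the larger initial gradient norm $a$, and that gradient descent with learning rate $\eta$ needs $\Theta(\delta/(\eta a^2))$ steps to reduce the loss by $\delta$. The theorem requires $\delta\lesssim a^2/\Lambda$, where $\Lambda$ is a global smoothness constant that exceeds $d\log|\cV|$ for feature dimension $d$ and vocabulary $\cV$. It therefore describes only the start of training, and it does so at a single prefix. Moreover, two teachers start at different losses, so a common target corresponds to different values of $\delta$. The theorem thus leaves open which teacher reaches a given target first.

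In this paper, we determine when feature alignment does separate learning times. Our contributions are the following.
\begin{itemize}[itemsep=1pt,parsep=0pt,topsep=2pt]
\item We replace $\Lambda$ by a smaller constant with no vocabulary term, and remove all structural assumptions on the teacher (\Cref{thm:window}). When the student head is no larger than the teacher head, the admissible loss reduction and learning rate both grow by a factor of at least $d/2$. The new range of loss reductions is optimal up to a universal constant.
\item We bound the learning time all the way down to an explicit loss floor, for full rollouts with one head shared by all prefixes (\Cref{thm:global}). As a consequence, token-level routing can reach losses that no single teacher can (\Cref{cor:routing}).
\item Our main result is an exact threshold for separation between highly aligned teachers (\Cref{thm:threshold}). A smaller feature discrepancy is not enough: the ratio of the discrepancies must exceed an explicit constant $K^\star$.
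\item We show that alignment can order the learning times at every target when the heads are small, and that no discrepancy ratio guarantees this when they are large (\Cref{sec:all-levels}).
\end{itemize}
\Cref{app:related} covers related work and the origins of our tools.

\section{Preliminaries}
\label{sec:prelim}

\subsection{On-Policy Distillation with Log-Linear Policies}

Let $s$ denote a prefix and $v\in\cV$ a token. The student and the teachers are
\[
\pi_\theta(v\mid s)\propto e^{\theta^\top\phi(s,v)},\qquad
\pi_{T_i}(v\mid s)\propto e^{\omega_i^\top\psi_i(s,v)},
\]
with features in $\mathbb R^d$. Only $\theta$ is trained, starting from $\theta_0$. Let $\nu_\theta$ be the law of the prefix at a uniformly random position of a length-$H$ rollout of $\pi_\theta$ on a random prompt. Define
\[
L_{i,s}(\theta):=\KL\bigl(\pi_\theta(\cdot\mid s)\,\|\,\pi_{T_i}(\cdot\mid s)\bigr),\qquad
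\cL_i(\theta):=\E_{s\sim\nu_\theta}L_{i,s}(\theta),\qquad
G_i(\theta):=\E_{s\sim\nu_\theta}\nabla L_{i,s}(\theta).
\]
Token-level OPD with teacher $i$, and its learning time, are given by
\[
\theta^{(i)}_{n+1}=\theta^{(i)}_n-\eta\,G_i(\theta^{(i)}_n),\qquad
N_i(\varepsilon):=\inf\{n\ge0:\cL_i(\theta^{(i)}_n)\le\varepsilon\}.
\]
The update ignores the dependence of $\nu_\theta$ on $\theta$, so it is generally not gradient descent on $\cL_i$. The \emph{fixed-prefix} setting of \citet{wei2026} is the case of one prompt and $H=1$, where $G_i=\nabla\cL_i$.

\subsection{Assumptions and the Existing Guarantee}

Write $\E_s$ for expectation over $v\sim\pi_{\theta_0}(\cdot\mid s)$ and $\|\cdot\|$ for the Euclidean norm. The following are Assumptions 1--4 of \citet{wei2026}, imposed at each prefix.

\begin{assumption}[Student]\label{ass:student}
$\E_s\phi=0$, $\E_s\phi\phi^\top=I_d$, and $\|\phi\|\le B$.
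\end{assumption}

\begin{assumption}[Teachers]\label{ass:teachers}
For $i=1,2$, the features satisfy $\E_s\psi_i=0$, $\E_s\psi_i\psi_i^\top=I_d$, $\E_s\phi\psi_i^\top=\rho_iI_d$, and $\|\psi_i\|\le B$. The heads satisfy $\|\omega_i\|=W>0$ and $\langle\omega_i,\theta_0\rangle=b$. Finally, $1\ge\rho_1>\rho_2\ge0$ and $b\le W^2\rho_2$.
\end{assumption}

Taking traces gives $B^2\ge d$. The feature discrepancy is $D_i:=\E_s\|\phi-\psi_i\|^2=2d(1-\rho_i)$. We also use
\[
a_i:=\|\rho_i\omega_i-\theta_0\|,\qquad \sigma_i^2:=W^2(1-\rho_i^2),\qquad S:=W+\|\theta_0\|,\qquad R:=BS.
\]
Here $a_i$ is the initial gradient norm, and $\sigma_i^2$ is the variance of the part of the teacher's logits that the student cannot represent. We have $a_2<a_1\le S$, since $a_1^2-a_2^2=(\rho_1-\rho_2)[W^2(\rho_1+\rho_2)-2b]$.

At a fixed prefix, let $\delta_i:=\cL_i(\theta_0)-\varepsilon>0$ and $\Lambda:=B^2[1+5(\log|\cV|+WB)]$. Theorems 1 and 4 of \citet{wei2026} state that if $\eta\Lambda\le\kappa$ and $2\Lambda\delta_i/a_i^2\le\kappa$ for some $\kappa\in(0,1)$, then
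\begin{equation}\label{eq:inverse-square}
\left\lceil\frac{\delta_i}{(1+\kappa)\eta a_i^2}\right\rceil\le N_i(\varepsilon)\le\left\lceil\frac{\delta_i}{(1-\kappa)\eta a_i^2}\right\rceil.
\end{equation}

\section{Theoretical Analysis of Representation-Based Routing}

We begin with the initial phase of training, proceed to the loss floor, and then compare teachers. The index $i$ is dropped when only one teacher is involved.

\subsection{The Optimal Range of the Initial-Gradient Law}

For a required loss reduction $\delta$, define
\[
n_\lambda(\delta):=\left\lceil\frac{\log(1-2\lambda\delta/a^2)}{2\log(1-\eta\lambda)}\right\rceil\quad(\lambda\ne0),\qquad
n_0(\delta):=\left\lceil\frac{\delta}{\eta a^2}\right\rceil.
\]
This is the learning time on a quadratic with curvature $\lambda$ and initial slope $a$.

\begin{theorem}[Learning time from the initial gradient]\label{thm:window}
Consider a fixed prefix under \Cref{ass:student}, with any teacher $\pi_T$ of full support. Let $a:=\|\nabla\cL(\theta_0)\|>0$, and set
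\[
\Sigma^2:=\Var_{\pi_{\theta_0}}\!\left[\log\frac{\pi_T}{\pi_{\theta_0}}\right],\qquad \lambda_\pm:=1\pm5B\Sigma.
\]
If $\eta\lambda_+<1$ and $0<\delta:=\cL(\theta_0)-\varepsilon<a^2/(2\lambda_+)$, then
\[
n_{\lambda_-}(\delta)\le N(\varepsilon)\le n_{\lambda_+}(\delta).
\]
In particular, \eqref{eq:inverse-square} holds with $\lambda_+$ in place of $\Lambda$ in its hypotheses. Under \Cref{ass:teachers}, we always have $\lambda_+\le\Lambda$, and $\lambda_+\le2\Lambda/B^2\le2\Lambda/d$ if $\|\theta_0\|\le W$.
\end{theorem}

\paragraph{Proof sketch.}
Near initialization, the Hessian is the identity plus a third-moment term of order $B\Sigma$. A path-length argument shows that the iterates stay in this region until they reach the target. Details are in \Cref{app:window}.

\medskip
The corresponding bounds of \citet[Proposition 1]{wei2026} use the curvatures $\pm\Lambda$. Ours are centered at $1$, so they also capture the exponential slowdown of training when $B\Sigma$ is small. The range of $\delta$ cannot be improved, whatever the alignment.

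\begin{proposition}[Optimality of the range]\label{prop:window}
Let $B^2\ge16$ be an integer, $W\ge1/B$, and $\rho\in(0,1]$. There is a fixed-prefix instance with $\theta_0=0$ and whitened features bounded by $B$, in which the teacher has head norm $W$ and alignment $\rho$, and
\[
\cL(\theta_0)-\inf_\theta\cL(\theta)\le384\,a^2/\lambda_+.
\]
\end{proposition}

\subsection{Learning Time Down to the Loss Floor}

Beyond this range, the relevant quantity is the residual variance $\sigma^2$. Define
\[
M(t):=\frac{e^{Bt}+B^2e^{-t/B}}{1+B^2}.
\]
Given $a$ and $\sigma$, put $\tau:=\sigma e^{R/2}$ and
\begin{equation}\label{eq:floors}
\begin{aligned}
\gamma_-&:=\max\left\{e^{-2R},\frac{e^{-R-\tau}}{M(a)}\right\},&\qquad
\elo&:=\frac{\gamma_-\sigma^2}{2(1+2B^2\sigma^2)},\\
\gamma_+&:=\min\left\{e^{R},\frac{e^{R+\tau}}{M(-a)}\right\},&
\eup&:=\frac{\gamma_+\sigma^2}{2}.
\end{aligned}
\end{equation}
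For $\kappa\in(0,1]$ and $\varepsilon>0$, with $\log_+:=\max\{\log,0\}$, put
\begin{equation}\label{eq:time}
w_\star:=\frac\kappa8\min\left\{\frac1B,\sqrt{\varepsilon e^{-R}}\right\},\qquad
\bar N(\varepsilon):=\left\lceil\frac{16e^{4Ba}}{\eta}\log_+\frac{a}{w_\star}\right\rceil.
\end{equation}
A subscript $i$ means that these quantities are evaluated at $(a_i,\sigma_i)$.

\begin{theorem}[Global learning time, abridged]\label{thm:global}
Under \Cref{ass:student,ass:teachers}, the following hold for every horizon $H$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item Every head has $\cL_i(\theta)\ge\elo_i$. Hence $N_i(\varepsilon)=\infty$ for $\varepsilon<\elo_i$.
\item If $12B\sigma_ie^{2Ba_i}\le1$ and $\eta\le\kappa/(3B^2)$, then $N_i(\varepsilon)\le\bar N_i(\varepsilon)$ for every positive $\varepsilon\ge(1+\kappa)\eup_i$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
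We compare the iterate with the head $\rho_i\omega_i$. Far from it, the representable signal dominates the residual at every prefix. Near it, every prefix loss is strongly convex along the segment joining the two heads. In either case the distance contracts until the target is met, whichever prefixes the student visits. The full statement in \Cref{app:global} allows more general teachers and sampled updates.

\medskip
The full statement also applies to a routed teacher, which gives an end-to-end guarantee for token-level selection.

\begin{corollary}[Routing versus a single teacher]\label{cor:routing}
Let \Cref{ass:student} hold. Suppose that finitely many teachers share a head $\omega$ of norm $W>0$, and that their features are as in \Cref{ass:teachers}, but with prefix-dependent alignments $\rho_i(s)\in[0,1]$ in any order. Define
\[
D_{\rm route}:=\sup_s\min_iD_i(s),\qquad
D_{\rm single}:=\min_i\ \inf_{\text{rollouts}}\ \frac1H\sum_{t=1}^HD_i(s_t).
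\]
Assume $D_{\rm single}>2e^{13R}D_{\rm route}$. Let $\kappa=\min\{1,R\}$, $\eta\le\kappa/(3B^2)$, and $\varepsilon=e^{-5R}W^2D_{\rm single}/(4d)$. If each prefix is routed to a minimizer of $D_i(s)$, the loss to the routed teacher reaches $\varepsilon$ within $\bar N(\varepsilon)$ steps, where $a=\|\omega-\theta_0\|$. In contrast, $N_i(\varepsilon)=\infty$ for every single teacher $i$.
\end{corollary}

\subsection{A Sharp Threshold for Separation}

We measure the advantage of teacher 1 by
\[
Q:=\frac{1-\rho_2^2}{1-\rho_1^2}=\frac{D_2}{D_1}\cdot\frac{1+\rho_2}{1+\rho_1}\in(1,\infty].
\]
This is asymptotic to $D_2/D_1$ as $\rho_2\to1$, the regime that models teachers fine-tuned from the student. Say that teacher $i$ \emph{separates from} teacher $j$ if $N_i(\varepsilon)<\infty=N_j(\varepsilon)$ on an interval of targets. Define
\[
K^\star:=e^{2BS}\,\frac{M(S)}{M(-S)}
=e^{2BS}\,\frac{e^{BS}+B^2e^{-S/B}}{e^{-BS}+B^2e^{S/B}}.
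\]

\begin{theorem}[Sharp separation threshold, abridged]\label{thm:threshold}
Fix $S>0$ and $B>\sqrt d$, and consider instances satisfying \Cref{ass:student,ass:teachers}.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item For every $K>K^\star$, there are $\rho_0<1$ and $\eta_0>0$, depending only on $B,S,K$, such that teacher 1 separates from teacher 2 whenever $Q\ge K$, $\rho_2\ge\rho_0$, and $\eta\le\eta_0$. This holds for every horizon, with $N_1(\varepsilon)\le\bar N_1(\varepsilon)$.
\item For every $K\in(1,K^\star)$, there are fixed-prefix instances with $Q=K$ and $\rho_2$ arbitrarily close to $1$ in which teacher 2 separates from teacher 1 for every $\eta\le1/B^2$.
\item If $Q\ge e^{13R}$ and $\eta\le\min\{1,R\}/(3B^2)$, then teacher 1 separates from teacher 2, with no condition on $\rho_2$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
The discrepancy weights the residual by the initial student, while the loss floor weights it by the trained student. The ratio between these weights lies between $e^{-R}/M(a)$ and $e^R/M(-a)$, and $K^\star$ is the largest quotient of the two extremes. For the converse, we place both residuals on a rare set of tokens that one teacher promotes as much as possible and the other suppresses as much as possible. \Cref{app:threshold} gives the proof, including a non-asymptotic form of (a).

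\medskip
We have $e^{2R}\le K^\star\le e^{3R}$. Thus, over all alignments, the value of $\log Q$ needed to guarantee separation is $\Theta(R)$. The construction for (b) also shows that, as $\sigma\to0$ with $\theta_0=0$, neither leading coefficient of the floors in \eqref{eq:floors} can be improved.

\subsection{Comparing Teachers at Every Target}
\label{sec:all-levels}

\Cref{thm:threshold} concerns targets near the floors. Whether alignment orders all the learning times depends on $R$. For small $R$, we can describe the entire learning curve at any alignment.

\begin{theorem}[Learning curves for small heads]\label{thm:curve}
Under \Cref{ass:student,ass:teachers}, let $R\le1/10$ and $\eta\le1$. For every horizon and every $n\ge0$,
\[
\left|\cL_i(\theta_n^{(i)})-\tfrac12\bigl[\sigma_i^2+(1-\eta)^{2n}a_i^2\bigr]\right|\le30RS^2.
\]
If also $b(\rho_1-\rho_2)>60RS^2$, then $\cL_1(\theta_n^{(1)})<\cL_2(\theta_n^{(2)})$ for all $n$, and so $N_1(\varepsilon)\le N_2(\varepsilon)$ for all $\varepsilon$.
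\end{theorem}

For large $R$, even $Q=\infty$ does not give such an ordering.

\begin{proposition}[Exponential reversal]\label{prop:reversal}
For arbitrarily large $W$, there are fixed-prefix instances satisfying \Cref{ass:student,ass:teachers} with $B=3$, $\theta_0=0$, and $D_1=0<D_2$, such that for every $\eta\le1/18$,
\[
N_1(1)\ge\frac{e^{W/2}}{144\,\eta},\qquad N_2(1)\le\frac{6W}{\eta}.
\]
\end{proposition}

In particular, an exponential dependence on $Ba$ in \eqref{eq:time} is unavoidable. Both results are proved in \Cref{app:all-levels}.

\section{Conclusion}

We have identified the range in which the initial gradient determines the learning time of OPD, and the discrepancy ratio at which feature alignment determines the better teacher at the end of training. Several questions remain. The threshold $K^\star$ is exact in the high-alignment limit, but over all alignments we only locate the threshold between $K^\star$ and $e^{13R}$. We have not found the best constant in the exponent of \eqref{eq:time}. Our analysis also keeps the whitening assumption and hard routing, and it addresses imitation rather than reward.

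\clearpage
\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{appendix}

\section{Related Work}
\label{app:related}

\paragraph{Token-level teacher selection.}
The closest work is \citet{wei2026}, whose model and notion of learning time we adopt. We use their derivative formulas, their two-sided gradient recursion, the comparison head $\rho_i\omega_i$, and their expression of the KL as an integral of variances. Their diversity analysis already bounds the minimum loss from above by $e^{2R}\sigma_i^2/2$. It does not bound this minimum from below or show that training approaches it, and a separation needs both. \citet{xu2026} study a different token-level router, based on alignment with each teacher's specialization.

\paragraph{Theory of OPD.}
\citet{strauss2026} compare OPD objectives. They show that reverse KL gradients can vanish far from the teacher, and they separate sequence-level from token-level OPD for a tabular student. The slow run in \Cref{prop:reversal} is an instance of such vanishing gradients. What we add is that it occurs with perfect alignment and the larger initial gradient. \citet{liu2026} and \citet{yao2026} give statistical guarantees, which complement the optimization questions studied here.

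\paragraph{Softmax optimization.}
At one prefix, OPD is entropy-regularized policy gradient for a bandit. \citet{mei2020} prove linear convergence for tabular policies, and \citet{chen2026} analyze the log-linear gradient flow through a gradient-dominance inequality. \citet{bohara2025} study reverse KL descent when the target lies in the exponential family. Our comparison between teachers is driven by the part of the target outside that family.

\paragraph{Techniques.}
Controlling a softmax Hessian through bounded features follows the spirit of \citet{bach2010}. The extremal two-point law behind $M$ is that of \citet{bennett1962}. Comparing with one fixed policy under changing state distributions is the viewpoint of \citet{ross2011}.

\section{Proofs of the Learning-Time Bounds}

\Cref{app:notation} collects notation and elementary facts. \Cref{app:window} treats the initial phase, \Cref{app:floors} bounds the loss floors, and \Cref{app:global} proves the global guarantee and its routing corollary.

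\subsection{Notation and Basic Identities}
\label{app:notation}

At a prefix $s$, write $p=\pi_{\theta_0}(\cdot\mid s)$ and $\E=\E_s$. Let $r$ be $\log(\pi_T/p)$ minus its mean under $p$, and put $u=\theta-\theta_0$. Then $\pi_T\propto pe^r$ and $\pi_\theta\propto pe^{u^\top\phi}$. A subscript $\theta$ denotes moments under $\pi_\theta$, and a tilde denotes centering under $\pi_\theta$. With $\ell=u^\top\phi-r$ and $X=h^\top\phi$ for $h\in\mathbb R^d$, differentiation gives
\begin{equation}\label{eq:derivatives}
\nabla L_s(\theta)=\Cov_\theta(\phi,\ell),\qquad
h^\top\nabla^2L_s(\theta)h=\Var_\theta X+\E_\theta[\tilde X^2\tilde\ell].
\end{equation}
A teacher as in \Cref{ass:teachers} has $r=\omega^\top\psi-\theta_0^\top\phi$. Hence $|r|\le R$, $\Sigma\le S$, and
\begin{equation}\label{eq:decomposition}
r=g^\top\phi+\xi,\qquad g=\rho\omega-\theta_0,\qquad \xi=\omega^\top(\psi-\rho\phi),\qquad
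\E[\phi\xi]=0,\qquad\E\xi^2=\sigma^2.
\end{equation}

We repeatedly use two facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item If $cp\le\mu\le Cp$, then $c\Var_pf\le\Var_\mu f\le C\Var_pf$. This follows from $\Var f=\min_t\E(f-t)^2$.
\item Tilting a distribution by $e^f$ with $|f|\le\chi$ multiplies its probabilities by factors in $[e^{-2\chi},e^{2\chi}]$, and any two factors have ratio at most $e^{2\chi}$. If $f$ is centered, the normalizer lies in $[1,\cosh\chi]$ by convexity. The factors then lie in $[1-\chi,e^\chi]$, since $e^{-\chi}/\cosh\chi=1-\tanh\chi$.
\end{enumerate}

All our examples have $\theta_0=0$, so $p$ is uniform. We describe each by a finite joint law of the features with rational probabilities. Such a law is realized exactly by giving several tokens the same features.

\subsection{Proofs for the Initial Phase}
\label{app:window}

\begin{lemma}[Local curvature]\label{lem:hessian}
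Under \Cref{ass:student}, with $\chi=B\|u\|$ and $\Sigma^2=\E r^2$,
\[
\|\nabla^2L_s(\theta)-I_d\|_{\rm op}\le e^{2\chi}(B\Sigma+2\chi).
\]
\end{lemma}

\begin{proof}
Let $X=h^\top\phi$ with $\|h\|=1$. By (F1) and (F2), we have $1-\chi\le\Var_\theta X\le e^\chi$, so $|\Var_\theta X-1|\le\chi e^{2\chi}$. Since $B\ge1$,
\[
|\E_\theta X|\le\int_0^1\bigl|\Cov_{\theta_0+tu}(X,u^\top\phi)\bigr|\,dt\le\|u\|\int_0^1e^{t\chi}\,dt\le B(e^\chi-1).
\]
Thus $|\tilde X|\le Be^\chi$, and Cauchy--Schwarz gives
\[
\bigl|\E_\theta[\tilde X^2\tilde\ell]\bigr|\le Be^\chi\sqrt{\Var_\theta X\,\Var_\theta\ell}\le Be^{2\chi}(\|u\|+\Sigma).
\]
Adding the two bounds in \eqref{eq:derivatives} proves the claim.
\end{proof}

\begin{proof}[Proof of \Cref{thm:window}]
\emph{Step 1: a ball with controlled curvature.}
Put $z=1/\lambda_+$ and $c=z(3-2z)$, so that $5B\Sigma z=1-z$. Whitening gives $a=\|\E[\phi r]\|\le\Sigma$. On the ball $\|u\|\le ca$, we therefore have
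\[
\chi\le\chi_0:=cB\Sigma=(1-z)(3-2z)/5.
\]
Note that $1+2c+5\chi_0=4+z-2z^2\le33/8$. On this ball, \Cref{lem:hessian} yields
\[
\|\nabla^2\cL-I_d\|_{\rm op}\le B\Sigma(1+2c)e^{2\chi_0}
\le B\Sigma\left(\tfrac{33}{8}-5\chi_0\right)e^{2\chi_0}
\le\tfrac52e^{13/20}B\Sigma\le5B\Sigma,
\]
where the third inequality maximizes over $\chi_0$. So the Hessian has spectrum in $[\lambda_-,\lambda_+]$ there.

\emph{Step 2: the iterates stay in the ball.}
Let $h_j=\|\nabla\cL(\theta_j)\|$ and $P_n=\cL(\theta_0)-\cL(\theta_n)$. Let $l_n=\eta\sum_{j<n}h_j$ be the path length. We show by induction that $l_n\le ca$ for all $n\le N(\varepsilon)$.

Suppose that $l_n\le ca$ and $n<N(\varepsilon)$. Each step $j<n$ lies in the ball and multiplies the gradient by $I_d-\eta A_j$, where $A_j$ is the average Hessian along that step. Together with Taylor's theorem, this gives
\begin{gather}
(1-\eta\lambda_+)h_j\le h_{j+1}\le(1-\eta\lambda_-)h_j,\label{eq:gradient-step}\\
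\eta(1-\eta\lambda_+/2)h_j^2\le P_{j+1}-P_j\le\eta(1-\eta\lambda_-/2)h_j^2.\label{eq:loss-step}
\end{gather}
Summing \eqref{eq:gradient-step} gives $a-\lambda_+l_j\le h_j\le a-\lambda_-l_j$ for $j\le n$. The left side of \eqref{eq:loss-step} equals
\[
\int_{l_j}^{l_{j+1}}\bigl[h_j-\lambda_+(t-l_j)\bigr]dt.
\]
The integrand is nonnegative because $\eta\lambda_+<1$, and it is at least $a-\lambda_+t$. Hence $P_n\ge\int_0^{l_n}(a-\lambda_+t)_+\,dt$. Since $P_n<\delta<a^2/(2\lambda_+)$, we get $l_n<az$. Using $z\lambda_-=2z-1$,
\[
l_{n+1}\le l_n+z(a-\lambda_-l_n)=az+(2-2z)l_n\le ca.
\]

\emph{Step 3: the learning time.}
Define
\[
\Phi_\lambda(n):=\frac{\eta a^2}{2}\sum_{j=0}^{2n-1}(1-\eta\lambda)^j.
\]
Then $n_\lambda(\delta)$ is the least $n$ with $\Phi_\lambda(n)\ge\delta$. By \eqref{eq:gradient-step} and \eqref{eq:loss-step}, we have $\Phi_{\lambda_+}(n)\le P_n\le\Phi_{\lambda_-}(n)$ for all $n\le N(\varepsilon)$. This proves both bounds on $N(\varepsilon)$.

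Since $\Phi_\lambda$ decreases in $\lambda$, we have $n_{\lambda_-}\ge n_{-\lambda_+}$. The bounds \eqref{eq:inverse-square} now follow from $t\le-\log(1-t)\le t/(1-\kappa)$ and $t/(1+\kappa)\le\log(1+t)\le t$ for $t\in[0,\kappa]$.

\emph{Step 4: comparison with $\Lambda$.}
The centered variable $X=\theta_0^\top\phi=\log p-\E\log p$ lies in $[-B\|\theta_0\|,\log|\cV|]$ and has variance $\|\theta_0\|^2$. Expanding $\E[(\log|\cV|-X)(X+B\|\theta_0\|)]\ge0$ gives $\|\theta_0\|\le B\log|\cV|$. As $\Sigma\le S$,
\[
\lambda_+\le1+5BW+5B^2\log|\cV|\le\Lambda.
\]
If $\|\theta_0\|\le W$, then $\lambda_+\le1+10BW\le2\Lambda/B^2$.
\end{proof}

\begin{proof}[Proof of \Cref{prop:window}]
Take $d=1$ and $\omega=W$. Let $A$ be an event of probability $\alpha=1/(1+B^2)$, and let $\zeta$ be an independent uniform sign. Put $h=(1-\rho)B$, and define $h'\ge0$ by $\alpha h^2+(1-\alpha)h'^2=1-\rho^2$. Then $h'\le\sqrt{1+B^{-2}}$. Set
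\[
\psi=-B\,\mathbf 1_A+B^{-1}\mathbf 1_{A^c},\qquad
\phi=\rho\psi+\zeta\,(h\mathbf 1_A+h'\mathbf 1_{A^c}).
\]
Both features are centered, have variance one, and are bounded by $B$. Also $\E[\phi\psi]=\rho$, $a=\rho W$, and $\Sigma=W$. With $c=B+1/B$, we have $c\alpha=1/B$ and
\[
\cL(0)-\cL(\theta)=W\,\E_\theta\psi-\KL(\pi_\theta\|p)\le\frac WB\left(1-\frac{\pi_\theta(A)}{\alpha}\right).
\]
If $\rho\ge1/8$, this is at most $64\rho^2W/B$.

If $\rho<1/8$, then $h-h'\ge c/2$, because $B\ge4$. Put $t=c|\theta|/2$. Passing from $p$ to $\pi_\theta$ multiplies the odds of $A$ by
\[
e^{-\rho c\theta}\frac{\cosh(h\theta)}{\cosh(h'\theta)}\ge e^{-2\rho t}\cosh t\ge e^{-4\rho^2}.
\]
The last step uses $\sup_t(mt-\log\cosh t)=\KL\bigl(\mathrm{Ber}(\frac{1+m}2)\|\mathrm{Ber}(\frac12)\bigr)\le m^2$. Thus $\pi_\theta(A)\ge e^{-4\rho^2}\alpha$, and the loss reduction is at most $4\rho^2W/B$.

In both cases the reduction is at most $64a^2/(BW)$. Finally, $\lambda_+=1+5BW\le6BW$.
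\end{proof}

\subsection{Proofs for the Loss Floors}
\label{app:floors}

The first assertion below is the classical two-point bound of \citet{bennett1962} and its mirror image. We include the short proof.

\begin{lemma}[Extremal normalizers]\label{lem:bennett}
If $\E X=0$, $\E X^2=1$, and $|X|\le B$, then $M(-t)\le\E e^{tX}\le M(t)$ for $t\ge0$. On $[0,\infty)$, both $M(t)$ and $M(t)/M(-t)$ are nondecreasing, and $1\le M(-t)\le M(t)\le e^{Bt}$.
\end{lemma}

\begin{proof}
$M$ is the moment generating function of the centered, unit-variance law on $\{B,-1/B\}$. For real $t$, let $P$ be the quadratic that matches $x\mapsto e^{tx}$ at $B$, and matches its value and derivative at $-1/B$. Then $\E P(X)=M(t)$. By the Hermite remainder formula, $e^{tx}-P(x)$ has the sign of $t^3(x+1/B)^2(x-B)$. So for $t\ge0$, we get $\E e^{tX}\le M(t)$ and $\E e^{-tX}\ge M(-t)$. Apply the latter to $-X$.

With $y=e^{(B+1/B)t}$, differentiation gives
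\[
\frac{d}{dt}\log\frac{M(t)}{M(-t)}=\frac{B(B^2-1)(y-1)^2}{(y+B^2)(1+B^2y)}\ge0.
\]
The remaining claims hold because $M$ is convex, $M(0)=1$, $M'(0)=0$, and the two-point law is bounded by $B$.
\end{proof}

\begin{lemma}[Two-sided loss bounds]\label{lem:floors}
Under \Cref{ass:student}, suppose that $r=g^\top\phi+\xi$ at a prefix $s$, where $\|g\|=a$, $\max\{Ba,|r|\}\le R$, and $\E\xi^2\le\sigma^2$. For any $\theta$, put $w=\theta-\theta_0-g$ and $V=\E(\xi-w^\top\phi)^2$. Then $\pi_\theta\le\gamma_+e^{2B\|w\|}p$, and
\begin{equation}\label{eq:two-sided}
\frac{\gamma_-V}{(\sqrt2+2B\|w\|)^2}\le L_s(\theta)\le\frac{\gamma_+}{2}e^{2B\|w\|}V.
\end{equation}
If moreover $\E[\phi\xi]=0$ and $\E\xi^2=\sigma^2$, then $L_s(\theta)\ge\elo$ for every $\theta$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, the function $f_t=g^\top\phi+t\xi$ is a convex combination of $g^\top\phi$ and $r$. It is therefore centered and bounded by $R$. Let $Z_t=\E e^{f_t}$ and $\mu_t=pe^{f_t}/Z_t$. By (F2), $e^{-2R}\le\mu_t/p\le e^R$. Hence
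\[
\left|\frac{d}{dt}\log Z_t\right|=|\E_{\mu_t}\xi|\le e^{R/2}\sigma=\tau.
\]
\Cref{lem:bennett} gives $M(-a)\le Z_0\le M(a)$. Combining these bounds, $\gamma_-\le\mu_t/p\le\gamma_+$.

Now let $\pi^{(t)}\propto\pi_\theta^{1-t}\pi_T^t\propto\mu_te^{(1-t)w^\top\phi}$, and put $y=2B\|w\|$. By (F2),
\[
\gamma_-e^{-(1-t)y}\le\pi^{(t)}/p\le\gamma_+e^{(1-t)y}.
\]
The case $t=0$ is the claimed bound on $\pi_\theta$. Taylor's formula for the log-normalizer of $\pi^{(t)}$ gives
\[
L_s(\theta)=\int_0^1(1-t)\Var_{\pi^{(t)}}(\xi-w^\top\phi)\,dt.
\]
The upper bound in \eqref{eq:two-sided} follows from (F1). So does the lower bound, since $e^y\ge1+y+y^2/2$ implies
\[
\int_0^1te^{-ty}\,dt=\frac{1-(1+y)e^{-y}}{y^2}\ge\frac1{2+2y+y^2}\ge\frac1{(\sqrt2+y)^2}.
\]
For the last claim, we may assume $\sigma>0$. Then $V=\sigma^2+\|w\|^2$, and Cauchy--Schwarz gives $(\sqrt2+2B\|w\|)^2\le(2/\sigma^2+4B^2)V$.
\end{proof}

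By \eqref{eq:decomposition}, the last claim applies at every prefix. Averaging over $\nu_\theta$ proves \Cref{thm:global}(a).

\subsection{Proofs for the Global Learning Time}
\label{app:global}

\begin{theorem}[Full version of \Cref{thm:global}(b)]\label{thm:global-full}
Let \Cref{ass:student} hold, and let $\pi_T$ be any teacher of full support. Suppose that one vector $g$, of norm $a$, and numbers $R,\sigma$ satisfy
\[
\max\{Ba,|r|\}\le R,\qquad \E_s(r-g^\top\phi)^2\le\sigma^2
\]
at every prefix, and that $12B\sigma e^{2Ba}\le1$. Let $\kappa\in(0,1]$ and $\eta\le\kappa/(3B^2)$. Then $N(\varepsilon)\le\bar N(\varepsilon)$ for every positive $\varepsilon\ge(1+\kappa)\eup$. This remains true if each $G(\theta_n)$ is perturbed by an error of norm at most $e^{-4Ba}w_\star/16$.
\end{theorem}

\begin{proof}
Put $\bar\theta=\theta_0+g$, $\xi=r-g^\top\phi$, and $m=e^{-4Ba}$. Consider a head $\theta=\bar\theta+w$ with $\|w\|\le a$ and $\cL(\theta)>\varepsilon$. We will show that
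\begin{equation}\label{eq:contraction}
\|w\|>w_\star\qquad\text{and}\qquad\|w-\eta G(\theta)\|^2\le(1-\eta m/4)\|w\|^2.
\end{equation}

\emph{Step 1: heads near $\bar\theta$ meet the target.}
Define $\bar\sigma>0$ by $\varepsilon=(1+\kappa)\gamma_+\bar\sigma^2/2$. Then $\bar\sigma\ge\sigma$ and $\bar\sigma^2\ge\varepsilon e^{-R}$. If $\|w\|\le w_\star$, then \eqref{eq:two-sided} gives, at every prefix,
\[
L_s(\theta)\le\frac{\gamma_+}2e^{\kappa/4}(1+\kappa/8)^2\bar\sigma^2\le\frac{\gamma_+}2e^{\kappa/2}\bar\sigma^2\le\varepsilon.
\]
This proves the first part of \eqref{eq:contraction}.

\emph{Step 2: a one-step inequality.}
Let $Y=w^\top\phi$. Every head $\theta'$ on the segment from $\bar\theta$ to $\theta$ has $\|\theta'-\theta_0\|\le2a$. By (F1) and (F2), at every prefix,
\begin{equation}\label{eq:variances}
\Var_{\theta'}Y\ge m\|w\|^2,\qquad
\frac{\Var_{\theta'}\xi}{\Var_{\theta'}Y}\le\frac{e^{4Ba}\sigma^2}{\|w\|^2}\le\frac1{(12B\|w\|)^2}.
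\end{equation}
Let $J_s=\langle w,\nabla L_s(\theta)\rangle=\Cov_\theta(Y,Y-\xi)$ and $J=\E_{s\sim\nu_\theta}J_s$. Since $\Cov_\theta(\phi)\preceq B^2I_d$,
\[
\|\nabla L_s(\theta)\|^2\le B^2\Var_\theta(Y-\xi)=B^2\bigl(2J_s+\Var_\theta\xi-\Var_\theta Y\bigr).
\]
Provided $J\ge0$, Jensen's inequality and $\eta B^2\le1/2$ give
\begin{equation}\label{eq:one-step}
\|w-\eta G(\theta)\|^2\le\|w\|^2-\eta J+\eta^2B^2\,\E_{s\sim\nu_\theta}\bigl[\Var_\theta\xi-\Var_\theta Y\bigr].
\end{equation}

\emph{Step 3: the case $B\|w\|\ge1/6$.}
By \eqref{eq:variances}, $\Var_\theta\xi\le\frac14\Var_\theta Y$. Hence $J_s\ge\frac12\Var_\theta Y\ge m\|w\|^2/2$, and the last term of \eqref{eq:one-step} is nonpositive. This gives \eqref{eq:contraction}.

\emph{Step 4: the case $B\|w\|<1/6$.}
Fix a prefix, and let $f(t)=L_s(\theta')$ with $\theta'=\bar\theta+tw$ and $t\in[0,1]$. Using \eqref{eq:derivatives}, $|\tilde Y|\le2B\|w\|$, and \eqref{eq:variances},
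\[
f''(t)=\Var_{\theta'}Y+\E_{\theta'}\bigl[\tilde Y^2(t\tilde Y-\tilde\xi)\bigr]
\ge\left(1-2B\|w\|-\tfrac16\right)\Var_{\theta'}Y\ge\frac m2\|w\|^2.
\]
Therefore
\[
J_s=f'(1)=f(1)-f(0)+\int_0^1tf''(t)\,dt\ge L_s(\theta)-L_s(\bar\theta)+\frac m4\|w\|^2.
\]
\Cref{lem:floors} gives $L_s(\bar\theta)\le\eup$ at every prefix. Averaging and using $\cL(\theta)>\varepsilon$, we obtain $J\ge\kappa\eup+m\|w\|^2/4$. The same lemma gives $\Var_\theta\xi\le e^{1/3}\gamma_+\sigma^2\le3\eup$. The last term of \eqref{eq:one-step} is thus at most $\eta\kappa\eup$, and \eqref{eq:contraction} follows.

\emph{Step 5: iteration.}
Let $w_n=\theta_n-\bar\theta$, so that $\|w_0\|=a$. For $n<N(\varepsilon)$, induction with \eqref{eq:contraction} gives $w_\star<\|w_n\|\le a$ and
\[
\|w_{n+1}\|\le\left(1-\frac{\eta m}8\right)\|w_n\|+\frac{\eta mw_\star}{16}\le\left(1-\frac{\eta m}{16}\right)\|w_n\|.
\]
If $N(\varepsilon)>\bar N(\varepsilon)$, this would give $\|w_{\bar N(\varepsilon)}\|\le w_\star$, a contradiction.
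\end{proof}

\paragraph{Sampled-token updates.}
One rollout gives the unbiased estimate
\[
\frac1H\sum_{t=1}^H\log\frac{\pi_\theta(v_t\mid s_t)}{\pi_T(v_t\mid s_t)}\,\nabla\log\pi_\theta(v_t\mid s_t)
\]
of $G(\theta)$. While $\|w\|\le a$, the log-ratio is bounded by the oscillation of $u^\top\phi-r$, which is at most $6R$. The estimate therefore has norm at most $12BR$. Suppose each update averages at least $\bar N(\varepsilon)(192BRe^{4Ba}/w_\star)^2/\beta$ independent rollouts. By Chebyshev's inequality and a union bound over the first $\bar N(\varepsilon)$ steps, the conclusion of \Cref{thm:global-full} then holds with probability at least $1-\beta$. This batch size does not depend on $H$.

\begin{proof}[Proof of \Cref{cor:routing}]
For a single teacher, apply \Cref{lem:floors} at each prefix with that prefix's own decomposition \eqref{eq:decomposition}. We have $W^2\ge\sigma_i(s)^2\ge W^2D_i(s)/(2d)$ and $1+2R^2\le e^{2R}$. Hence, for every $\theta$,
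\[
\cL_i(\theta)\ge e^{-4R}\,\frac{W^2D_{\rm single}}{4d}>\varepsilon.
\]

For the routed teacher $i(s)$, take $g=\omega-\theta_0$. The residual $\omega^\top(\psi_{i(s)}-\phi)$ has second moment $W^2D_{i(s)}(s)/d\le\sigma^2:=W^2D_{\rm route}/d$. Since $D_{\rm single}\le2d$, we have $\sigma\le e^{-13R/2}W$, and so
\begin{equation}\label{eq:thirteen}
12B\sigma e^{2R}\le12Re^{-9R/2}\le\frac{24}{9e}<1.
\end{equation}
Also $(1+\kappa)\eup\le e^{2R}\sigma^2/2\le e^{-11R}W^2D_{\rm single}/(4d)\le\varepsilon$. Now apply \Cref{thm:global-full}.
\end{proof}

\section{Proofs of the Teacher Comparisons}

We first prove both directions of the threshold theorem, and then turn to the results on entire learning curves.

\subsection{Proof of the Sharp Threshold}
\label{app:threshold}

\begin{theorem}[Full version of \Cref{thm:threshold}(a) and (c)]\label{thm:threshold-full}
Under \Cref{ass:student,ass:teachers}, suppose that one of the following holds:
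\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\kappa\in(0,1]$, $12B\sigma_1e^{2R}\le1$, and $Q>(1+\kappa)(1+2B^2\sigma_2^2)\exp(2\sigma_2e^{R/2})\,K^\star$;
\item $\kappa=\min\{1,R\}$ and $Q\ge e^{13R}$.
\end{enumerate}
Then $(1+\kappa)\eup_1<\elo_2$. For every $\varepsilon$ strictly between these numbers and every $\eta\le\kappa/(3B^2)$,
\[
N_1(\varepsilon)\le\bar N_1(\varepsilon),\qquad N_2(\varepsilon)=\infty.
\]
\end{theorem}

\begin{proof}
Recall that $Q=\sigma_2^2/\sigma_1^2$ and $a_2<a_1\le S$. By \Cref{lem:bennett},
\[
\frac{M(a_2)}{M(-a_1)}\le\frac{M(a_1)}{M(-a_1)}\le\frac{M(S)}{M(-S)}.
\]
Substituting into \eqref{eq:floors} gives
\[
\frac{\eup_1}{\elo_2}\le(1+2B^2\sigma_2^2)\exp(2\sigma_2e^{R/2})\,\frac{K^\star}{Q},
\]
which settles the comparison in case (i). In case (ii), use $\gamma_+\le e^R$ and $\gamma_-\ge e^{-2R}$ to get
\[
(1+\kappa)\frac{\eup_1}{\elo_2}\le\frac{e^{4R}(1+2R^2)}{Q}\le\frac{e^{6R}}{Q}<1.
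\]
In this case $\sigma_1\le e^{-13R/2}W$, so \eqref{eq:thirteen} holds for $\sigma_1$. In both cases, \Cref{thm:global} gives the learning times.
\end{proof}

Case (ii) is \Cref{thm:threshold}(c). For part (a), choose $\kappa\in(0,1]$ with $(1+\kappa)K^\star<K$. Since $\sigma_1<\sigma_2\le S\sqrt{1-\rho_0^2}$, case (i) holds once $\rho_0$ is close enough to $1$ in terms of $B,S,K$.

For the converse, we use residuals that raise the loss without changing the updates.

\begin{lemma}[Decoupled residuals]\label{lem:decoupled}
At a fixed prefix under \Cref{ass:student}, let $\theta_0=0$ and $r=g^\top\phi+\xi$ with $\E[\xi\mid\phi]=0$. Then
\[
\cL(\theta)=\KL(\pi_\theta\|\pi_g)+\log\E_ge^\xi,\qquad
\nabla\cL(\theta)=\Cov_\theta(\phi)(\theta-g).
\]
For $\eta\le1/B^2$, gradient descent converges to the global minimizer $g$.
\end{lemma}

\begin{proof}
The ratio $\pi_\theta/p$ is a function of $\phi$, so $\E_\theta\xi=0$ for every $\theta$. Together with $\pi_T=\pi_ge^\xi/\E_ge^\xi$, this gives both identities. Each step multiplies $\theta-g$ by $I_d-\eta\Cov_\theta(\phi)$. On the ball $\|\theta-g\|\le\|g\|$, we have $e^{-4B\|g\|}I_d\preceq\Cov_\theta(\phi)\preceq B^2I_d$. So the iterates stay in this ball and converge to $g$.
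\end{proof}

\begin{proof}[Proof of \Cref{thm:threshold}(b)]
\emph{The student.}
Let $\theta_0=0$ and $W=S$. Choose $B_0>0$ with $B_0^2\in(d,B^2)$ rational, and a small rational $\alpha>0$. Let $X$ take the values $B_0$, $-1/B_0$, and $-B_0$ on events $A_+$, $A_0$, and $A_-$ of probabilities
\[
\frac{1-\alpha}{1+B_0^2},\qquad\frac{(1-\alpha)B_0^2}{1+B_0^2},\qquad\alpha.
\]
The first coordinate of $\phi$ is $(X-\E X)/\sqrt{\Var X}$. Each other coordinate is $p(A_0)^{-1/2}\mathbf 1_{A_0}$ times a uniform sign. Let $\zeta\in\mathbb R^d$ have coordinates $\alpha^{-1/2}\mathbf 1_{A_-}$ times uniform signs. All signs are independent of each other and of $X$. Then $(\phi,\zeta)$ is centered with identity covariance, and $\E[\zeta\mid\phi]=0$.

As $\alpha\to0$, the value of $\|\phi\|^2$ tends to $B_0^2$ on $A_\pm$ and to $d-1+d/B_0^2<d$ on $A_0$. So $\|\phi\|<B$ for small $\alpha$.

\emph{The teachers.}
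Let $e_1$ be the first basis vector, and set
\[
\psi_i=\rho_i\phi+\sqrt{1-\rho_i^2}\,\zeta,\qquad
\omega_1=-We_1,\qquad\omega_2=We_1,\qquad
1-\rho_2^2=K(1-\rho_1^2).
\]
For fixed $\alpha$, we have $\|\psi_i\|\le B$ when $\rho_2$ is close to $1$. Then \Cref{ass:student,ass:teachers} hold with $b=0$ and $Q=K$.

\emph{The floors.}
By \Cref{lem:decoupled}, the loss with teacher $i$ converges to its global minimum
\[
\cL_i^\star=\log\Bigl(1+\pi_{\rho_i\omega_i}(A_-)\bigl[\cosh(\sigma_i/\sqrt\alpha)-1\bigr]\Bigr).
\]
As $\rho_2\to1$, we have $2\cL_i^\star/\sigma_i^2\to c_i:=\pi_{\omega_i}(A_-)/\alpha$. Letting $\alpha\to0$ and then $B_0\to B$,
\[
c_1\to\frac{e^{R}}{M(-S)},\qquad c_2\to\frac{e^{-R}}{M(S)},\qquad\frac{c_1}{c_2}\to K^\star.
\]
These limits match the leading coefficients in \eqref{eq:floors}.

Fix $B_0$ and $\alpha$ with $c_1/c_2>K$. Since $\sigma_2^2=K\sigma_1^2$, we get $\cL_1^\star>\cL_2^\star$ for all $\rho_2$ close to $1$. Every $\varepsilon\in(\cL_2^\star,\cL_1^\star)$ then has $N_2(\varepsilon)<\infty=N_1(\varepsilon)$. These targets lie below both initial losses, which stay bounded away from zero as $\rho_2\to1$.
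\end{proof}

\subsection{Proofs for Comparisons at Every Target}
\label{app:all-levels}

\begin{proof}[Proof of \Cref{thm:curve}]
Fix a teacher and use \eqref{eq:decomposition}, with $w=u-g$. At every prefix, $\nabla L_s(\theta_0)=-g$. If $\|u\|\le2a$, then $\chi=B\|u\|\le2R$. Integrating \Cref{lem:hessian} from $\theta_0$ to $\theta$ gives
\[
\|\nabla L_s(\theta)-w\|\le e^{2\chi}(R+\chi)\|u\|\le6e^{4R}Ra\le9Ra.
\]
The same bound holds for $\|G(\theta)-w\|$. Thus each step replaces $w$ by $(1-\eta)w$, up to an error of norm at most $9\eta Ra$. By induction,
\[
\|w_n+(1-\eta)^ng\|\le9Ra,
\]
since this bound implies $\|u_n\|\le1.9a$. It also gives $\|w_n\|\le1.9a$ and
\[
\bigl|\|w_n\|^2-(1-\eta)^{2n}a^2\bigr|\le(18R+81R^2)a^2\le27RS^2.
\]

Let $V_n=\sigma^2+\|w_n\|^2$. As $\sigma^2+a^2=\Sigma^2\le S^2$, we have $V_n\le4S^2$. By \eqref{eq:two-sided}, $e^{-8R}V_n\le2\cL(\theta_n)\le e^{5R}V_n$. Hence $|2\cL(\theta_n)-V_n|\le8RV_n\le32RS^2$. Adding the two errors and dividing by two proves the first claim.

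Put $z=(1-\eta)^{2n}\in[0,1]$. The approximating curve of teacher 2 exceeds that of teacher 1 by
\[
\tfrac12(\rho_1-\rho_2)\bigl[W^2(\rho_1+\rho_2)(1-z)+2bz\bigr]\ge b(\rho_1-\rho_2),
\]
where we used $b\le W^2\rho_2$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of \Cref{prop:reversal}]
Let $e^W$ be a large integer, $\alpha=e^{-W}$, and $d=1$. Let $\phi$ take the values $-1,0,1,2$ with probabilities
\[
\tfrac12-\alpha,\qquad3\alpha,\qquad\tfrac12-3\alpha,\qquad\alpha.
\]
Then $\phi$ is centered with variance one. With an independent uniform sign $\zeta$, set
\[
\psi_1=\phi,\quad\omega_1=W,\qquad
\psi_2=\sqrt{1-W^{-2}}\,\phi+\zeta/W,\quad\omega_2=-W.
\]
The assumptions hold with $B=3$, and the identities of \Cref{lem:decoupled} apply to both teachers. Write $F(\theta)=\Var_\theta\phi\le9/4$. Each step covers a fraction $\eta F\le1/8$ of the remaining distance to $g_i=\rho_i\omega_i$.

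\emph{Teacher 1 is slow.}
As $W\to\infty$, we have $\pi_{T_1}(\phi=2)\to2/3$. For $\theta\in[0,W/2]$, we have $\pi_\theta(\phi=2)\le3e^{-W/2}$. By data processing, $\cL_1\ge\log3-o(1)>1$ throughout this interval, so the iterates must pass $W/2$. For $\theta\in[W/4,W/2]$,
\[
F(\theta)\le\E_\theta(\phi-1)^2\le3\bigl(2e^{-2\theta}+3\alpha e^{-\theta}+\alpha e^\theta\bigr)\le18e^{-W/2}.
\]
The first iterate that reaches $W/4$ is at most $3W/8$. A distance of at least $W/8$ then remains, and each step covers at most $18\eta We^{-W/2}$. Hence $N_1(1)\ge e^{W/2}/(144\eta)$.

\emph{Teacher 2 is fast.}
The iterates lie in $[g_2,0]\subset[-W,0]$. Let $Y=\phi+1\in\{0,1,2,3\}$. On this interval, $\pi_\theta(Y=0)\ge1/3$, so Cauchy--Schwarz gives
\[
F(\theta)\ge\pi_\theta(Y=0)\,\E_\theta Y^2\ge\tfrac13\E_\theta Y.
\]
Since $Y\ge0$ and $g_2\le\theta$,
\[
\KL(\pi_\theta\|\pi_{g_2})=(\theta-g_2)\E_\theta Y+\log\frac{\E e^{g_2Y}}{\E e^{\theta Y}}\le3F(\theta)(\theta-g_2).
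\]
Also $\cL_2(\theta)=\KL(\pi_\theta\|\pi_{g_2})+\log\cosh1$, and $\log\cosh1<1/2$. While $\cL_2>1$, each step therefore moves left by at least $\eta/6$. The total movement is at most $W$, so $N_2(1)\le6W/\eta$.
\end{proof}

\end{document}
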